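# Convergence thresholds and exact rates for filter regularization with a parameter chosen with GSURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two Stein-type parameter choice rules, R and GSURE, that Sixou analysed for mildly ill-posed problems under a source condition. The noise is white and Gaussian, and the discretization follows the singular vectors. For R, any compact injective operator and any monotone filter of finite variance, we give a necessary and sufficient condition on the singular values for almost sure convergence for all solutions. We also determine which moments of the error converge, except at one critical order. For GSURE and squared singular values $\exp(-ak^\gamma)$, Tikhonov regularization converges almost surely if and only if $\gamma<1$, and in mean square if and only if $\gamma\le1/2$. Iterated Tikhonov regularization with at least two iterations converges in both senses for all $\gamma<1$, and even for $\gamma=1$ when $a$ is small. None of these results needs a source condition. For iterated Tikhonov regularization of mildly ill-posed Hilbert–Schmidt problems, we find the exact worst-case rates of both rules on Hölder source sets bounded away from zero.

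*Keywords:* Inverse problems, SURE, filter functions, severely ill-posed problems

## 1. Introduction

Let $A:X\to Y$ be a compact injective operator between infinite dimensional separable Hilbert spaces. We want to recover $f$ from a discrete noisy version of $y=Af$,

$$y^\delta=B_nf+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n).\tag{1}$$

A filter method computes $f_\alpha=B_{inv}y^\delta$, where $B_{inv}=\Phi_\alpha(B_n^tB_n)B_n^t$ [2]. The parameter $\alpha$ is often selected by minimizing a risk estimate derived from Stein's identity [3, 4, 5].

Sixou [1] considers two such estimates, both built on the regularized inverse $B_{inv}$. One is the criterion R of Vonesch et al. [4], and the other is a weighted generalized SURE (GSURE). The main result of [1] is that both give convergent methods when the singular values decay like a power and $f$ satisfies a Hölder source condition. The argument minimizes order-of-magnitude estimates of the criteria. It does not bound the error at their random minimizers.

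Several related rules have been analysed. Cavalier et al. [6] proved oracle inequalities for unbiased risk estimation over finite families of filters, under power decay. Cavalier and Golubev [7, Theorem 4] removed a logarithmic factor for spectral cut-off, where their rule coincides with R. They also note that this rule fails for severely ill-posed problems, and Golubev [8] treats arbitrary spectra by enlarging the penalty. Lucka et al. [9] document the instability of the GSURE weighted by the pseudo-inverse, a third criterion which we do not study. Li and Werner [10] prove order optimality for the predictive risk estimate.

For Tikhonov regularization, the data term of the GSURE of [1] is the squared quasi-optimality functional. The quasi-optimality rule is studied in [12, 13, 14], and it is shown in [14] that its usual noise condition fails for Gaussian noise and exponential decay. To our knowledge, the limits of validity of the two rules of [1] have not been located before.

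We remove the source condition and find these limits. For R we obtain a necessary and sufficient condition for almost sure convergence, and the critical order of the moments. Both are valid for every spectrum and do not depend on the monotone filter (Theorems 5.1 and 5.2). For GSURE the answer depends on the filter (Theorems 5.3 and 5.4). When the eigenvalues of $A^*A$ are $\exp(-ak^\gamma)$, the results are as follows.

| Rule and filter | Almost sure convergence | Mean square convergence |
|---|---|---|
| R, monotone filter | iff $\gamma<1$ | yes if $\gamma<\frac12$, no if $\gamma>\frac12$; for $\gamma=\frac12$, yes if $a<a_*$, no if $a>a_*$ |
| GSURE, Tikhonov | iff $\gamma<1$ | iff $\gamma\le\frac12$ |
| GSURE, iterated Tikhonov ($m\ge2$) or Showalter | yes if $\gamma<1$, no if $\gamma>1$; for $\gamma=1$, yes if $\Delta(a)>0$, no if $\Delta(a)<0$ | same as almost sure convergence |

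Here $a_*\approx0.725$, and $\Delta$ is an explicit function which is positive for small $a$ for the filters of the last row. Thus the unmodified GSURE can converge for exponentially ill-posed problems. Theorem 6.1 gives the exact rates for iterated Tikhonov regularization in the mildly ill-posed case. Throughout, $B_n$ is the restriction of $A$ to its first $n$ singular vectors, and $n$ may tend to infinity arbitrarily fast.

Section 2 collects facts on singular values and Gaussian sums. Sections 3 and 4 present the criteria, the filters and the smoothness classes. The convergence theorems are proved in Section 5 and the rates in Section 6. Section 7 derives the table.

## 2. Preliminaries

### 2.1. Compact operators and discretization

Let $A^*Ae_k=\rho_ke_k$, with $(e_k)$ an orthonormal basis and $1\ge\rho_1\ge\rho_2\ge\dots>0$. Write $f=\sum\theta_ke_k$. Then (1) amounts to observing

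$$x_k=\theta_k+z_k,\qquad z_k=\sigma\xi_k/\sqrt{\rho_k},\qquad 1\le k\le n,$$

where $(\xi_k)_{k\ge1}$ is one sequence of independent standard Gaussian variables. We set

$$v_N=\sum_{k\le N}\frac1{\rho_k},\qquad t_N=\sum_{k\le N}\frac{\xi_k^2}{\rho_k},\qquad b_N=\sum_{k>N}\theta_k^2,\qquad d_N=\rho_Nv_N.$$

The letters $c$ and $C$ denote positive constants which may change from line to line.

### 2.2. Singular values and degree of ill-posedness

We measure ill-posedness with the sequence

$$I_N=\sup_{0\le\lambda<1}\Big\{\lambda d_N+\frac12\sum_{k\le N}\log\Big(1-\frac{\lambda\rho_N}{\rho_k}\Big)\Big\}.\tag{2}$$

Let $N_A(L)=\#\{k:\rho_k\ge e^{-L}\}$ and $\nu(L)=N_A(L+1)-N_A(L)$. Two classes of spectra will be used.

**(P)** Power decay: $\rho_k\asymp k^{-\eta}$. We then write $s=1/\eta$.

**(SE)** Regular subexponential decay: as $L\to\infty$, $\nu(L)\to\infty$ and $(N_A(L+x)-N_A(L))/\nu(L)\to x$ for every real $x$.

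The limit in (SE) is de Haan's condition [17].

**Lemma 2.1.** *Assume (SE). Let $F$ be continuous on $(0,\infty)$ outside a finite set, with $|F(u)|\le C\min(u,1/u)^\beta$ for some $\beta>0$. Then*

$$\sum_kF(\rho_ke^L)=\nu(L)\Big(\int_0^\infty F(u)\frac{du}u+o(1)\Big).\tag{3}$$

*Moreover $\rho_{k+1}/\rho_k\to1$ and $\log N_A(L)=o(L)$. With $L_N=\log(1/\rho_N)$, we have $d_N\sim\nu(L_N)$ and $I_N\sim c_0\nu(L_N)$, where*

$$c_0=\max_{0\le\lambda<1}\Big(\lambda-\frac12\sum_{j\ge1}\frac{\lambda^j}{j^2}\Big)\approx0.2626.$$

*Proof.* By (SE), the measures $\nu(L)^{-1}\sum_k\delta_{L_k-L}$ converge vaguely to Lebesgue measure. This gives $\rho_{k+1}/\rho_k\to1$ and $\nu(L\pm1)/\nu(L)\to1$. Hence, for each $\varepsilon>0$, we have $\nu(L+j)\le C_\varepsilon e^{\varepsilon|j|}\nu(L)$ for large $L$ and all integers $j$. This proves $\log N_A(L)=o(L)$ and controls the tails in (3).

Apply (3) to $u^{-1}1_{u\ge1}$ and to $\log(1-\lambda/u)1_{u\ge1}$, noting that $\rho_N$ has multiplicity $o(\nu(L_N))$. We obtain $d_N\sim\nu(L_N)$. We also find that the concave function in (2), divided by $\nu(L_N)$, converges pointwise to the one defining $c_0$. The limit has a strict interior maximum, so the maxima converge. ∎

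### 2.3. Weighted sums of squared Gaussian variables

Let $Z=\sum a_k\xi_k^2$ with summable $a_k\ge0$. Minkowski's inequality gives $\|Z\|_{L^p}\le C_pEZ$. By [15, Lemma 1], for $y>0$,

$$P(Z-EZ\le-y)\le e^{-y^2/(4\sum a_k^2)},\qquad P\Big(Z-EZ\ge2\sqrt{y\textstyle\sum a_k^2}+2y\max_k a_k\Big)\le e^{-y}.\tag{4}$$

Anderson's inequality [16] states that $P(Z\le y)$ does not increase when constants are added to finitely many $\xi_k$. Finally, since $\log(1+x)\le x^\beta/\beta$ for $0<\beta\le1$, every $\lambda>0$ satisfies

$$P(Z\le y)\ge Ee^{-\lambda Z}-e^{-\lambda y}\ge\exp\Big(-C_\beta\lambda^\beta\sum a_k^\beta\Big)-e^{-\lambda y}.\tag{5}$$

The next lemma is a Cramér-type estimate which is uniform over all spectra.

**Lemma 2.2.** *We have $d_N/7\le I_N\le d_N/2$. For $0<\varepsilon<1/4$ and $y\ge0$,*

$$P\big(t_N\ge(2-\varepsilon)v_N+y/\rho_N\big)\le e^{-(1-4\varepsilon)I_N-y/14}.\tag{6}$$

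*Let $0<\delta<1$ and $\varepsilon=\delta/70$, and let $N'\ge0$ be the largest index with $v_{N'}\le\varepsilon^2v_N$. Then*

$$P\big(t_N-t_{N'}\ge(2-\delta)v_N\big)\ge c_\delta e^{-(1-\delta/2)I_N},\qquad P\big(t_N\ge(2+\varepsilon)v_N\big)\ge c_\delta e^{-(1+\delta)I_N}.\tag{7}$$

*Proof.* Put $a_k=\rho_N/\rho_k\le1$, $d=d_N$ and

$$\Lambda(\lambda)=\log Ee^{\lambda\rho_Nt_N/2}=-\tfrac12\sum_{k\le N}\log(1-\lambda a_k).$$

We have $\lambda d/2\le\Lambda(\lambda)\le-\frac d2\log(1-\lambda)$. This gives the upper bound on $I_N$, and the lower bound on taking $\lambda=1/2$. The maximizer in (2) is at least $I_N/d\ge1/7$. Chernoff's inequality at this point gives (6).

Let $Z=\sum_{N'<k\le N}a_k\xi_k^2$. We claim that, for $d\le y\le3d$,

$$P(Z\ge y)\ge c_\varepsilon e^{-I(y)-5\varepsilon d},\qquad I(y)=\sup_{0\le\lambda<1}\{\lambda y/2-\Lambda(\lambda)\}.\tag{8}$$

If $d<4\varepsilon^{-4}$, this follows from $Z\ge\xi_N^2$. Otherwise put $\Lambda_1(\lambda)=\log Ee^{\lambda Z/2}$. On $[0,1-\varepsilon]$ we have

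$$\Lambda_1\ge\Lambda-\tfrac12\varepsilon^2d\log(1/\varepsilon)\ge\Lambda-\varepsilon d.$$

Let $\lambda$ maximize $\lambda y/2-\Lambda_1(\lambda)$ on this interval, and put $\bar y=2\Lambda_1'(\lambda)$. Either $\bar y=y$, or $\bar y<y$ and $\lambda=1-\varepsilon$. In both cases $0\le(1-\lambda)(y-\bar y)\le3\varepsilon d$.

Under the law with density $e^{\lambda Z/2-\Lambda_1(\lambda)}$, the variable $Z$ has mean $\bar y$ and variance at most $2d/\varepsilon^2$. By Chebyshev's inequality, $|Z-\bar y|\le\varepsilon d$ has probability at least $1/2$ under this law. Hence

$$P(Z\ge\bar y-\varepsilon d)\ge\tfrac12e^{\Lambda_1(\lambda)-\lambda\bar y/2-\varepsilon d/2}.$$

Since $P(\xi_N^2\ge r)\asymp(1+r)^{-1/2}e^{-r/2}$ for $r\ge0$, conditioning on the other coordinates gives

$$P(Z\ge r+r')\ge c(1+r')^{-1/2}e^{-r'/2}P(Z\ge r),\qquad r'\ge0.$$

Take $r=\bar y-\varepsilon d$ and $r'=y-r\le4d$, and use $(1+4d)^{-1/2}\ge c_\varepsilon e^{-\varepsilon d}$. This proves (8).

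The function $I$ is convex, with $I(d)=0$ and $I(2d)=I_N$. Thus $I((2-\delta)d)\le(1-\delta)I_N$. Also $I((2+\varepsilon)d)\le I_N+\varepsilon d/2$. Since $d\le7I_N$, (7) follows from (8). ∎

## 3. The two generalizations of SURE

For $\alpha\in[0,1]$ write $f_\alpha=\sum_{k\le n}h_kx_ke_k$, where $h_k=h_k(\alpha)=\rho_k\phi_\alpha(\rho_k)$ and $h_k(0)=1$. At discretization level $n$ we put $h_k=0$ for $k>n$. A subscript $\infty$ indicates that this truncation is not made. Let

$$V(\alpha)=\sum\frac{h_k^2}{\rho_k},\qquad T(\alpha)=\sum\frac{h_k^2\xi_k^2}{\rho_k}.$$

The squared error satisfies

$$\ell(\alpha)=\|f_\alpha-f\|^2\le2\sum_{k\ge1}(1-h_k)^2\theta_k^2+2\sigma^2T(\alpha).\tag{9}$$

Up to the factor $1/n$ and an additive constant, the criterion R of [1, Eq. 30 and 48] is

$$R(\alpha)=\|f\|^2-\|f_\alpha\|^2+2\sigma^2V(\alpha)=\sum_{k\ge1}(1-h_k^2)\theta_k^2-2\sum h_k^2\theta_kz_k+\sigma^2(2V-T).\tag{10}$$

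The GSURE of [1, Eq. 35], multiplied by $n$, is

$$G(\alpha)=\|B_{inv}(y^\delta-B_nf_\alpha)\|^2-\sigma^2\mathrm{tr}(B_{inv}^tB_{inv})+2\sigma^2\mathrm{tr}(B_{inv}^tB_{inv}B_nB_{inv})=S(\alpha)+\sigma^2D(\alpha),$$

where

$$w_k=h_k^2(1-h_k)^2,\qquad S=\sum w_kx_k^2,\qquad D=\sum\frac{h_k^2(2h_k-1)}{\rho_k}.$$

We also put $U=\sum w_k\theta_k^2$ and $Q=\sum w_k\xi_k^2/\rho_k$. Then

$$|D|\le V,\qquad Q\le T,\qquad S\le2U+2\sigma^2Q,\qquad U\le2S+2\sigma^2Q.\tag{11}$$

We denote by $\hat\alpha$ any measurable minimizer on $[0,1]$ of the criterion under discussion. Unless otherwise stated, limits are taken as $\sigma\to0$ and $n\to\infty$, with no relation between the two.

A rule is **almost surely convergent** if, for almost every $\xi$, we have $\ell(\hat\alpha)\to0$ for every $f\in X$. It is **convergent of order $p$** if $E\ell(\hat\alpha)^p\to0$ for every $f\in X$. Order 1 is mean square convergence.

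## 4. Filter functions and smoothness classes

### 4.1. Monotone filters

A filter is **monotone of finite variance** if:

- $1\ge h_1(\alpha)\ge h_2(\alpha)\ge\dots\ge0$;
- $h_k(\alpha)\to1$ as $\alpha\to0$, for each $k$ and before truncation;
- $V_\infty(\alpha)<\infty$ for $\alpha>0$;
- for each $n$, the set of vectors $(h_k(\alpha))_{k\le n}$, $\alpha\in[0,1]$, is compact, so that minimizers exist.

Spectral cut-off qualifies for every $A$. The Tikhonov, iterated Tikhonov, Landweber and Showalter filters qualify when $\sum\rho_k<\infty$.

Put $h_0=1$ and $\pi_N=h_N^2-h_{N+1}^2$ for $0\le N\le n$. These are probability weights, and summation by parts gives

$$V=\sum\pi_Nv_N,\qquad T=\sum\pi_Nt_N,\qquad\sum_{k\ge1}(1-h_k^2)\theta_k^2=\sum\pi_Nb_N.\tag{12}$$

Comparing ordered filters with spectral cut-off is an idea of Kneip [11]; see also [8].

Suppose $0\le a_k\le h_k^2$. For any $K$ and $\varepsilon>0$,

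$$2\Big|\sum a_k\theta_kz_k\Big|\le2\sigma\sum_{k\le K}\frac{|\theta_k\xi_k|}{\sqrt{\rho_k}}+\frac{b_K}\varepsilon+\varepsilon\sigma^2T.$$

Thus, for fixed $f$, $\xi$ and $\varepsilon$, and uniformly in $\alpha$ and $n$,

$$2\Big|\sum a_k\theta_kz_k\Big|\le\varepsilon\sigma^2T(\alpha)+o(1)\qquad(\sigma\to0).\tag{13}$$

### 4.2. Concave filters

For spectral cut-off we have $w_k=0$, so that $G$ does not depend on the data. For GSURE we therefore use **concave filters**. These are given by $h_k(\alpha)=h(\rho_k/\alpha)$, where $h$ is concave on $[0,\infty)$ and

$$\frac u{1+u}\le h(u)<1,\qquad h(u)\le C_hu.$$

Examples are $m$ times iterated Tikhonov regularization, $h(u)=1-(1+u)^{-m}$, and Showalter's method, $h(u)=1-e^{-u}$. Ordinary Tikhonov regularization is the case $m=1$. Define

$$g(u)=\frac{h(u)^2(2h(u)-1)}u,\qquad J=\int_0^\infty g(u)\frac{du}u,\qquad\Delta(a)=\min_{x\in\mathbb R}\sum_{j\in\mathbb Z}g(e^{x-aj}).$$

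Then $\alpha D_\infty(\alpha)=\sum_kg(\rho_k/\alpha)$ and $|g(u)|\le h(u)^2/u\le C\min(u,1/u)$. In particular $V\le C\alpha^{-2}\sum\rho_k$. Under (P) with $\eta>1$, and for small $\alpha$,

$$V_\infty(\alpha)\asymp\sum_{\rho_k\ge3\alpha}\frac1{\rho_k}\asymp\alpha^{-1-s}.\tag{14}$$

### 4.3. Smoothness classes

Source conditions are used only in Section 6. For $\mu>0$, let

$$\mathcal F_\mu=\{f=(A^*A)^\mu\omega:\ \|\omega\|\le1,\ \|f\|\ge\rho_1^\mu/4\}.$$

The lower bound on $\|f\|$ keeps the class away from zero.

## 5. Convergence of the rules R and GSURE

### 5.1. The rule R

**Theorem 5.1.** *Let $A$ be compact and injective, and let the filter be monotone of finite variance.*

*(a) Fix any real sequence $\xi$ and put $\tau=\limsup t_N/v_N$. The rule R satisfies $\ell(\hat\alpha)\to0$ for every $f$ if and only if $\tau<2$. If $\tau>2$, convergence fails for every $f$.*

*(b) For Gaussian noise, R is almost surely convergent if and only if*

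$$\sum_Ne^{-cI_N}<\infty\quad\text{for some }c\in(0,1).\tag{15}$$

*If (15) fails, then for almost every $\xi$ convergence fails for some $f$.*

*Proof of (a). The case $\tau<2$.* By (12), there is $\varepsilon>0$ such that $T\le(2-4\varepsilon)V+C$ for all $\alpha$ and $n$. By (10) and (13),

$$R(\alpha)\ge\sum_{k\ge1}(1-h_k^2)\theta_k^2+2\varepsilon\sigma^2V(\alpha)-o(1)$$

uniformly in $\alpha$. For fixed $\alpha_0>0$, the value $R(\alpha_0)$ tends to the untruncated sum $\sum(1-h_k(\alpha_0)^2)\theta_k^2$. This sum vanishes as $\alpha_0\to0$. Hence both nonnegative terms above tend to zero at $\hat\alpha$, and so does $\sigma^2T(\hat\alpha)$. Since $(1-h_k)^2\le1-h_k^2$, we conclude with (9).

*The case $\tau>2$.* From $R(\hat\alpha)\le R(0)$ we get

$$\|f_{\hat\alpha}\|^2\ge\sum_{k\le n}x_k^2-2\sigma^2v_n.\tag{16}$$

Let $n\to\infty$ along a sequence with $t_n/v_n\to\tau$, and take $\sigma^2=1/t_n$. By (13), the right side tends to $\|f\|^2+1-2/\tau>\|f\|^2$. So $f_{\hat\alpha}$ does not converge to $f$.

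*The case $\tau=2$.* We choose $0=n_0<n_1<\cdots$ inductively from a sequence along which $t_N/v_N\to2$. Put $\sigma_i^2=1/t_{n_i}$ and $\delta_i=2^{-i}$, and define

$$\theta_k=\delta_i\sigma_i\xi_k/\sqrt{\rho_k}\qquad(n_{i-1}<k\le n_i).$$

Then $\|f\|^2\le\sum\delta_i^2$. Consider $(\sigma,n)=(\sigma_i,n_i)$ and put $q=(1+\delta_i)^2-1$. On the $i$th block, $x_k^2=(1+q)z_k^2$. Keeping the earlier blocks fixed and letting $n_i\to\infty$, we get, uniformly in $\alpha$,

$$R(\alpha)-R(0)\ge q(1-\sigma^2T)+(1-2\sigma^2v_n)+\sigma^2(2V-T)-o(1).$$

The second term tends to zero. The third is at least $-o(1)$, by (12) and $\tau=2$. So for $n_i$ large enough, every minimizer has $\sigma_i^2T(\hat\alpha)\ge1/2$. We may also require $\sigma_i^2t_{n_{i-1}}\le1/4$. The error on the $i$th block then has norm at least $1/2-\delta_i$, and convergence fails.

*Proof of (b).* If (15) holds, then (6) and the Borel–Cantelli lemma give $\tau<2$ almost surely.

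Conversely, $\tau$ is almost surely constant by the zero–one law. Suppose that $\tau<2-\delta$, with $0<\delta<1$. The blocks $\mathcal B_j=\{N:e^j\le v_N<e^{j+1}\}$ satisfy

$$\sum_{N\in\mathcal B_j}\frac1{d_N}=\sum_{N\in\mathcal B_j}\frac{v_N-v_{N-1}}{v_N}\le e.\tag{17}$$

In each nonempty block choose $N_j$ minimizing $I_N$, and let $E_j$ be the first event in (7) for $N=N_j$. Almost surely, only finitely many $E_j$ occur.

The event $E_j$ involves only indices with $\varepsilon^2e^j<v_k<e^{j+1}$. Hence the events are independent within each residue class of $j$ modulo a large integer. The second Borel–Cantelli lemma and (7) give $\sum_je^{-(1-\delta/2)I_{N_j}}<\infty$. Since $e^{-\delta I_N/4}\le C/d_N$, (17) yields (15) with $c=1-\delta/4$. ∎

For the moments, put

$$\kappa=\liminf_{N\to\infty}\frac{I_N}{\log(1/\rho_N)},\qquad\mathcal R(\alpha)=ER(\alpha)=\sum_{k\ge1}(1-h_k^2)\theta_k^2+\sigma^2V(\alpha),\qquad\mathcal R^*=\min_\alpha\mathcal R(\alpha).$$

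**Theorem 5.2.** *Under the assumptions of Theorem 5.1, if $0<p<\kappa$ then*

$$E\big[\ell(\hat\alpha)+\mathcal R(\hat\alpha)\big]^p\le C(\mathcal R^*+\sigma^2)^p\tag{18}$$

*for all $f$, $\sigma$ and $n$, where $C$ depends only on $p$ and the spectrum. In particular, R is convergent of order $p$. If $p>\kappa$, then $\limsup_nE\ell(\hat\alpha)^p=\infty$ for every $f$ and $\sigma>0$.*

*Proof.* Let $p<\kappa$ and choose $\varepsilon>0$ with $(1-6\varepsilon)\kappa>p$. Put $\Xi=\sup_{N\ge0}(t_N-(2-\varepsilon)v_N)$. By (6),

$$E\Xi^p\le C\sum_N\rho_N^{-p}e^{-(1-4\varepsilon)I_N}\le C\sum_Ne^{-2\varepsilon I_N}.$$

We have $I_N\ge d_N/7$, and $I_N\ge c\log(1/\rho_N)$ for large $N$. Since $v_N=d_N/\rho_N$, it follows that $e^{-2\varepsilon I_N}\le Cd_N^{-1}v_N^{-\beta}$ for some $\beta>0$. So $E\Xi^p<\infty$ by (17).

Let $r_N=b_N+\sigma^2v_N$, and let $N_0$ minimize $r_N$ on $\{0,\dots,n\}$. By (12), $\mathcal R=\sum\pi_Nr_N$, so $r_{N_0}\le\mathcal R^*$. Set

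$$M_N=\sum_{k\le N}\theta_kz_k,\qquad\Gamma=\max_{N\le n}\big(2|M_N-M_{N_0}|-\tfrac\varepsilon2r_N\big)_+.$$

We show that $E\Gamma^p\le Cr_{N_0}^p$. For $N>N_0$, summation by parts gives

$$|M_N-M_{N_0}|\le2\sigma\rho_N^{-1/2}W\le2\sqrt{r_N}\,W,\qquad W=\max_{j\le n}\Big|\sum_{N_0<k\le j}\theta_k\xi_k\Big|.$$

These indices contribute at most $8W^2/\varepsilon$ to $\Gamma$, and $EW^{2p}\le Cb_{N_0}^p$ by Lévy's inequality.

For $N<N_0$, the sequence $M_{N_0}-M_N$, read backwards, has independent Gaussian increments and variance at most $\sigma^2b_N/\rho_{N_0}\le r_{N_0}r_N$. By the maximal inequality for exponential martingales, the contribution of these indices exceeds $y$ with probability at most $2e^{-\varepsilon y/(4r_{N_0})}$. This proves the bound on $\Gamma$.

Now

$$R(\alpha)+2M_{N_0}=\sum_N\pi_N\big[b_N+\sigma^2(2v_N-t_N)-2(M_N-M_{N_0})\big].$$

This lies between $\frac\varepsilon2\mathcal R(\alpha)-\sigma^2\Xi-\Gamma$ and $3\mathcal R(\alpha)+\Gamma$. Therefore

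$$\tfrac\varepsilon2\mathcal R(\hat\alpha)\le3\mathcal R^*+2\Gamma+\sigma^2\Xi.$$

By (9), $\ell\le4\mathcal R+2\sigma^2\Xi$, which proves (18). Convergence follows because $\mathcal R^*\to0$.

Let $p>\kappa$ and choose $\delta\in(0,1)$ with $(1+\delta)\kappa<p$. By (16), Anderson's inequality and (7), with $\varepsilon=\delta/70$,

$$E\|f_{\hat\alpha}\|^{2p}\ge c_\delta(\varepsilon\sigma^2/\rho_n)^pe^{-(1+\delta)I_n}.$$

The right side is unbounded in $n$. ∎

### 5.2. The rule GSURE

Put $\mathcal G=U+\sigma^2V$ and $\mathcal G^*=\min_\alpha\mathcal G(\alpha)$.

**Theorem 5.3.** *Let the filter be concave, and assume one of the following:*

1. *(P) holds with $\eta>1$;*
2. *(SE) holds and $J>0$;*
3. *(SE) holds, $J=0$ and $\liminf\nu(L)/L>0$;*
4. *$\rho_k=e^{-ak}$ and $\Delta(a)>0$.*

*Then GSURE is almost surely convergent and convergent of every order. For $p\ge1$, with $C$ independent of $f$, $\sigma$ and $n$,*

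$$E\big[\mathcal G(\hat\alpha)+\sigma^2T(\hat\alpha)\big]^p\le C(\mathcal G^*+\sigma^2)^p.\tag{19}$$

*Almost sure convergence also holds, for any $J$, under (SE) with $\nu(L)/\log L\to\infty$.*

*Proof.* We write $L=\log(1/\alpha)$. The ratios $D/V$ and $E(Q+D)/V$ are weighted averages of the nonincreasing sequences $2h_k-1$ and $h_k^2$. They are therefore nonincreasing in $n$.

Under (P) or (SE), evaluating the second ratio at $n=\infty$ with (14) or (3) gives

$$E(Q+D)=\sum h_k^4/\rho_k\ge cV\quad\text{for all }\alpha,n.\tag{20}$$

In case 2, $D_\infty/V_\infty$ has a positive limit as $\alpha\to0$, by (3). In case 4, $\alpha D_\infty\ge\Delta(a)-O(\alpha)$ and $\alpha V_\infty$ is bounded. In these two cases we thus have, uniformly in $n$,

$$D\ge cV\ \text{ for small }\alpha,\qquad D\ge cV-C\ \text{ for all }\alpha.\tag{21}$$

**Step 1: a bound at fixed $\alpha$.** We show that for every $q>0$ there is $\varepsilon\in(0,1/2)$ such that

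$$\sup_nP(Q+D\le\varepsilon V)\le C\alpha^q.\tag{22}$$

We may assume that $\alpha$ is small. In cases 2 and 4 the probability is then zero, by (21). It is also zero if $\rho_n\ge3\alpha$, since then $D\ge V/2$. So suppose that $\rho_n<3\alpha$.

In case 1, (14) gives $V\ge c\alpha^{-1-s}$. The weights of $Q$ are at most $C/\alpha$, and their sum is at most $V$. By (20) and (4), for small $\varepsilon$ the probability is at most $e^{-c\alpha V}\le e^{-c'\alpha^{-s}}$.

In case 3, (3) gives $D\ge-\varepsilon V$ for small $\alpha$, and $\alpha V\le C\nu(L)$. Keeping only the eigenvalues in $[3\alpha,3e\alpha]$, we get $\alpha Q\ge c\chi_j^2$ with $j\sim\nu(L)$ degrees of freedom. Since $P(\chi_j^2\le yj)\le(ey)^{j/2}$, the probability is at most $(C\varepsilon)^{\nu(L)/3}$. For small $\varepsilon$ this is $O(\alpha^q)$.

**Step 2: a bound for all $\alpha$.** Define $\delta>0$ by $e^{-3\delta}(1+\varepsilon)=1+\varepsilon/2$, and let $\alpha_j=e^{-\delta j}$. For $\alpha_j\le\alpha\le\alpha_{j-1}$, concavity gives $e^{-\delta}h_k(\alpha_j)\le h_k(\alpha)\le h_k(\alpha_j)$. Since $G+\sigma^2V=S+2\sigma^2\sum h_k^3/\rho_k$, we obtain

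$$G(\alpha)\ge e^{-3\delta}\big(G(\alpha_j)+\sigma^2V(\alpha_j)\big)-\sigma^2V(\alpha_j).$$

We also have $G\ge-\sigma^2V$ and $G(0)=\sigma^2V(0)$. Therefore, on $[0,1]$,

$$G\ge\tfrac\varepsilon2\sigma^2V-\sigma^2\Xi,\qquad\Xi=2\sup_jV(\alpha_j)\,1\{G(\alpha_j)\le\varepsilon\sigma^2V(\alpha_j)\}.$$

By Anderson's inequality and (22), the $j$th event has probability at most $C\alpha_j^q$, whatever $f$ is. As $V(\alpha_j)\le C\alpha_j^{-2}$, the choice $q>8p$ gives $E\Xi^{4p}\le C$.

**Step 3: proof of (19).** Let $r=\mathcal G^*+\sigma^2$, and let $\alpha^\circ$ minimize $\mathcal G$. By (11), $\|G(\alpha^\circ)\|_{L^{4p}}\le Cr$. Step 2 then gives $\|\sigma^2V(\hat\alpha)\|_{L^{4p}}\le Cr$.

For $j\ge0$, let $\beta_j$ be the smallest $\alpha$ with $\sigma^2V(\alpha)\le2^jr$. The variable $\Gamma=\sum_j4^{-j}\sigma^2T(\beta_j)/r$ has all its moments bounded by constants. Since $T$ and $V$ are nonincreasing in $\alpha$,

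$$\sigma^2T(\hat\alpha)\le r\,\Gamma\,\big(1+2\sigma^2V(\hat\alpha)/r\big)^2.$$

The Cauchy–Schwarz inequality gives $\|\sigma^2T(\hat\alpha)\|_{L^p}\le Cr$. Finally, (11) gives

$$U(\hat\alpha)\le2G(\alpha^\circ)+2\sigma^2V(\hat\alpha)+2\sigma^2T(\hat\alpha),$$

which proves (19).

**Step 4: convergence of the moments.** We have

$$\int_0^1U_\infty(\alpha)\frac{d\alpha}\alpha\le\|f\|^2\int_0^\infty h^2(1-h)^2\frac{du}u\le C\|f\|^2.$$

So some $\alpha\in[\sqrt\sigma,1]$ has $U_\infty(\alpha)\le C\|f\|^2/\log(1/\sigma)$. At this point $\sigma^2V\le C\sigma$ and $\sigma^2T\le C\sigma\sum\rho_k\xi_k^2$. Hence, uniformly in $n$,

$$\mathcal G^*=O\big(1/\log(1/\sigma)\big),\qquad G(\hat\alpha)\le O\big(1/\log(1/\sigma)\big),\tag{23}$$

the second bound holding for every $f$ as soon as $\sum\rho_k\xi_k^2<\infty$.

Suppose that $U(\hat\alpha)\to0$ and that some $\theta_k\ne0$. Since $w_k$ is continuous and positive on $(0,1]$, we get $\hat\alpha\to0$. The bias sum in (9) is bounded by $\|f\|^2$, and it then tends to zero. If $f=0$ there is no bias. Applying this argument in probability, we see that (19) and (23) give convergence of every order.

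**Step 5: almost sure convergence.** By the last argument, it suffices to show that $U(\hat\alpha)+\sigma^2T(\hat\alpha)\to0$.

Assume first (P), or (SE) with $\nu(L)/\log L\to\infty$. This covers cases 1 and 3. Then $\sum e^{-\varepsilon d_N}<\infty$ for all $\varepsilon>0$. Indeed, $d_N\asymp N$ under (P), and under (SE) the sum is at most $C+\sum_j\nu(j)e^{-\varepsilon\nu(j)/2}$. By (4), $t_N/v_N\to1$ almost surely.

The map $y\mapsto y(1-\sqrt y)^2$ is 1-Lipschitz on $[0,1]$, so $|w_N-w_{N+1}|\le\pi_N$. Summation by parts gives $|Q-EQ|\le\varepsilon V+C_\varepsilon$ and $T\le2V+C$, with constants depending on $\xi$. With (13) and (20), we obtain

$$G\ge U+c\sigma^2V-o(1)$$

uniformly in $\alpha$ and $n$. The claim follows from (23).

In cases 2 and 4, (21) and (23) give

$$S(\hat\alpha)+\sigma^2V(\hat\alpha)=O\big(1/\log(1/\sigma)\big).$$

Almost surely $\xi_k^2\le C\log(k+1)$, and we have $\log N_A(L)=o(L)$. So the indices with $\rho_k\ge\sigma^8$ contribute $o(\log(1/\sigma))\,\sigma^2V(\hat\alpha)=o(1)$ to $\sigma^2T(\hat\alpha)$.

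Suppose that other indices $k\le n$ exist. Then some $k\le n$ has $\sigma^2\le\rho_k\le C\sigma^2$. As $\sigma^2V(\hat\alpha)\to0$, this forces $\hat\alpha\ge\sigma^2$ for small $\sigma$. The remaining indices therefore contribute at most

$$C\sigma^{-2}\sum_{\rho_k<\sigma^8}\rho_k\xi_k^2\le C\sigma^2\sum_k\sqrt{\rho_k}\,\xi_k^2\to0.$$

Hence $\sigma^2T(\hat\alpha)\to0$, and $U(\hat\alpha)\to0$ by (11). ∎

**Theorem 5.4.** *Consider the GSURE rule, and fix $f\in X$ and $\sigma>0$.*

*(a) For Tikhonov regularization, assume (SE) with $\nu(L)=O(L^{1-\delta})$ for some $\delta\in(0,1)$. Then $E\ell(\hat\alpha)^p\to\infty$ as $n\to\infty$, for every $p>0$.*

*(b) For a concave filter, assume that $\rho_k=e^{-ak}$ with $\Delta(a)<0$, or that $\rho_{k+1}/\rho_k\to0$. Then $\ell(\hat\alpha)\to\infty$ almost surely as $n\to\infty$. For Tikhonov regularization, $\Delta(a)<0$ for all $a>0$.*

*Proof.* By (11),

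$$G\le2\|f\|^2+\sigma^2(2Q+D).\tag{24}$$

For the Tikhonov filter, $g(u)=-uF'(u)$ with $F(u)=u/(1+u)^2$.

(a) The function $H(L)=\sum_kF(\rho_ke^L)$ tends to infinity by (3), and $H'(L)=-\alpha D_\infty(\alpha)$ for $\alpha=e^{-L}$. Hence there are arbitrarily large $L$ with $\alpha D_\infty(\alpha)\le-4L^{-2}$. Fix one of them.

Apply (5) with $y=L^{-2}$, $\lambda=L^4$ and $\beta=\delta/8$. By (3), the event $E_L=\{\alpha Q_\infty(\alpha)\le L^{-2}\}$ satisfies

$$P(E_L)\ge e^{-CL^{1-\delta/2}}-e^{-L^2}=\alpha^{o(1)}.$$

For all large $n$ we have $\alpha D(\alpha)\le-3L^{-2}$. On $E_L$, (24) then gives

$$-C\sigma^2\hat\alpha^{-2}\le G(\hat\alpha)\le2\|f\|^2-\frac{\sigma^2}{\alpha L^2}.$$

So $\hat\alpha\le\alpha^{1/3}$ on $E_L$ if $L$ is large. Choose $k$ with $\alpha^{1/3}\le\rho_k\le e\alpha^{1/3}$. Then $\|f_{\hat\alpha}\|\ge|x_k|/2$ on $E_L$, while $P(|x_k|\le\alpha^{-1/12})\le C\alpha^{1/12}$. Thus

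$$\liminf_nE\|f_{\hat\alpha}\|^{2p}\ge c\,\alpha^{-p/6}\big(\alpha^{o(1)}-C\alpha^{1/12}\big),$$

and the right side tends to infinity with $L$.

(b) There are $c_1>0$ and $\alpha_j\to0$ such that $\alpha_jD_\infty(\alpha_j)\le-4c_1$. In the geometric case this follows from the definition of $\Delta$. In the other case take $\alpha_j=\rho_j/u_0$, where $g(u_0)<0$. The sum of the terms with $k\ne j$ then tends to zero.

In both cases $\sum_k(\alpha w_k/\rho_k)^{1/2}$ is bounded in $\alpha$. By (5) with $\beta=1/2$ and a large fixed $\lambda$, the probabilities $P(\alpha_jQ_\infty(\alpha_j)\le c_1)$ are bounded below. So the tail event $\{\liminf_j\alpha_jQ_\infty(\alpha_j)\le c_1\}$ has positive probability, and hence probability one.

On this event, (24) gives $\min_\alpha G\to-\infty$ as $n\to\infty$. Since $G\ge-\sigma^2V_\infty$, we get $\hat\alpha\to0$. By Fatou's lemma, $\liminf\|f_{\hat\alpha}\|^2\ge\sum x_k^2=\infty$ almost surely.

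For the Tikhonov filter, $\sum_jg(e^{x-aj})$ is minus the derivative of the periodic function $\sum_jF(e^{x-aj})$. This function is not constant, because the Fourier transform $\pi\omega/\sinh(\pi\omega)$ of $F(e^x)$ has no zero. Hence $\Delta(a)<0$. ∎

## 6. Convergence rates and discussion

Assume (P), and recall that $s=1/\eta$. The minimax rate for the squared error under the source condition of order $\mu$ is (see [10, 18])

$$\psi(\mu)=\sigma^{4\mu/(2\mu+1+s)}.$$

**Theorem 6.1.** *Assume (P) with $\eta>1$. Use $m$ times iterated Tikhonov regularization, $m\ge1$, and let $n=n(\sigma)$ satisfy $\rho_n\le\sigma^2$. Let $\mu>0$ and $\bar\mu=\min(\mu,m)$. As $\sigma\to0$,*

$$\sup_{f\in\mathcal F_\mu}E\ell(\hat\alpha)\asymp\begin{cases}\psi\big(\min(\mu,m/2)\big)&\text{for R},\\[4pt]\psi(\bar\mu)^\chi,\quad\chi=\dfrac{\bar\mu(m+1)}{m(\bar\mu+1)},&\text{for GSURE}.\end{cases}$$

*Proof.* Let $\mu'=\min(\mu,m/2)$ for R and $\mu'=\bar\mu$ for GSURE. Put

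$$\alpha_*=\sigma^{2/(2\mu'+1+s)},\qquad r=\psi(\mu')=\alpha_*^{2\mu'}=\sigma^2\alpha_*^{-1-s}.$$

Note that $\rho_n\le\sigma^2=o(\alpha_*)$, that $\sigma^2=o(r)$, and that $b_n\le\sigma^{4\mu}\le r$.

**Upper bounds.** We have $1-h^2\le2(1+u)^{-m}$ and $h^2(1-h)^2\le(1+u)^{-2m}$. Evaluating at $\alpha_*$ and using (14), we get $\mathcal R^*\le Cr$ for R and $\mathcal G^*\le Cr$ for GSURE. Since $d_N\asymp N$, we have $\kappa=\infty$, and (18) settles the case of R.

For GSURE we first bound $\alpha$ in terms of $U(\alpha)$, as is done for the quasi-optimality rule in [12]. There are $K$ and $c$ such that every $f\in\mathcal F_\mu$ has $\theta_k^2\ge c$ for some $k\le K$. So $U(\alpha)\ge c\alpha^{2m}$ on $[0,1]$. If $\rho_k\ge\zeta$, then $1/h_k\le1+\alpha/\zeta$. Splitting the spectrum at $\zeta$ gives

$$\sum_{k\le n}(1-h_k)^2\theta_k^2\le\zeta^{2\bar\mu}+(1+\alpha/\zeta)^2U\le\zeta^{2\bar\mu}+2U+C\zeta^{-2}U^{1+1/m}.$$

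With $\zeta^{2\bar\mu+2}=U^{1+1/m}$, the right side is at most $CU^\chi$, since $U\le1$ and $\chi\le1$. We conclude with (9), (19) and Jensen's inequality.

**Lower bound for R when $\mu\le m/2$.** We use the standard hypercube argument. Take $\theta_1=\rho_1^\mu/2$, and $\theta_k=\pm c\sigma/\sqrt{\rho_k}$ with independent random signs for $K<k\le2K$, where $K\asymp\alpha_*^{-s}$. The other coefficients are zero. For small $c$ all these solutions lie in $\mathcal F_\mu$. Any estimator has Bayes risk at least $c'K\sigma^2/\alpha_*\asymp r$.

**Lower bound for R when $\mu>m/2$, and for GSURE when $\mu\ge m$.** Take $f=\rho_1^\mu e_1$. Then $\mathcal R(\alpha)\ge c\alpha^m$ and $\mathcal G(\alpha)\ge c\alpha^{2m}$. By (18) or (19) and Markov's inequality, there is $K$ such that $\hat\alpha\le K\alpha_*$ with probability at least $1/2$. On this event,

$$\ell(\hat\alpha)\ge\sigma^2\sum_{2\le k\le n}h_k(K\alpha_*)^2\xi_k^2/\rho_k.$$

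By (14) and (4), the right side exceeds $cr$ with probability tending to one.

**Lower bound for GSURE when $\mu<m$.** Fix a small $\delta>0$, and put

$$\alpha_1=(\delta r)^{1/(2m)},\qquad\zeta=(\delta r)^{\chi/(2\mu)}.$$

Then $\zeta^{2\mu+2}=\delta r\alpha_1^2$. Since $\chi<1$, we have $\alpha_*\ll\zeta\ll\alpha_1$ as $\sigma\to0$.

By (P), there is $q>1$ such that each interval $(x/q,x]$, $0<x\le1$, contains an eigenvalue. For every $j\ge0$ with $\zeta q^{-j}\ge\alpha_*$, choose $\rho_{k_j}\in(\zeta q^{-j-1},\zeta q^{-j}]$. For small $\sigma$ we have $1<k_j\le n$. Define

$$\theta_1=\rho_1^\mu/2,\qquad\theta_{k_0}^2=c_1\zeta^{2\mu},\qquad\theta_{k_j}^2=c_1r\quad(j\ge1),$$

and set the other coefficients to zero. Summing a geometric series shows that $f\in\mathcal F_\mu$ for a small $c_1$ independent of $\delta$.

Since $r\le\zeta^{2\mu}$ for small $\sigma$,

$$\mathcal G(\alpha_1)\le C\alpha_1^{2m}+C\zeta^{2\mu+2}/\alpha_1^2+o(r)\le C\delta r.$$

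On the other hand, $\mathcal G(\alpha)\ge cr$ for all $\alpha\le\zeta$. For $\alpha\le\alpha_*$ this follows from (14). For $\alpha_*\le\alpha\le\zeta$, some $\rho_{k_j}/\alpha$ lies in $(1/q,q)$, so that $U(\alpha)\ge cr$.

These constants do not depend on $\delta$. By (19) and Markov's inequality, $P(\hat\alpha\le\zeta)\le1/2$ if $\delta$ is small enough. When $\hat\alpha>\zeta$, the error in coordinate $k_0$ is at least $2^{-m}|\theta_{k_0}|-|z_{k_0}|$. Also $Ez_{k_0}^2\le q\sigma^2/\zeta=o(r)$. Hence $E\ell(\hat\alpha)\ge c\zeta^{2\mu}\asymp r^\chi$. ∎

We now compare these rates with those of [1], taking $m=1$ and $\mu\le1$. In [1], the letter $\eta$ denotes both the decay exponent and the exponent of the counting function. We read the rates there with the latter, which is our $s$.

For R, [1] obtains the order $\sigma^{2\mu/(\mu+1+s)}$. Theorem 6.1 gives a faster rate for every $\mu<1$, and this rate is minimax for $\mu\le1/2$. The non-optimality reported in [1] rests on a comparison with the benchmark for bounded deterministic noise.

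For GSURE, the order $\psi(\mu)$ found in [1] describes the size of the criterion. The worst-case squared error is $\psi(\mu)^{2\mu/(1+\mu)}$. This quantifies the observation of [1] that efficiency improves with smoothness. For general $m$, GSURE is minimax on $\mathcal F_\mu$ exactly when $\mu=m$.

## 7. Examples

**The constant $J$.** With $y=1-h$ we have $h^2(2h-1)=1-4y+5y^2-2y^3$. For iterated Tikhonov regularization, integration by parts gives

$$J=m\int_0^\infty\Big[\frac4{(1+u)^{m+1}}-\frac{10}{(1+u)^{2m+1}}+\frac6{(1+u)^{3m+1}}\Big]\frac{du}u.$$

Since $\int_0^\infty[(1+u)^{-j}-(1+u)^{-j-1}]\,du/u=1/j$, we find

$$J=m\sum_{i=1}^m\Big(\frac4{m+i}-\frac6{2m+i}\Big)=2m\sum_{i=1}^m\frac{m-i}{(m+i)(2m+i)}.$$

So $J=0$ for $m=1$ and $J>0$ for $m\ge2$. For Showalter's method, Frullani's formula gives $J=\log(1024/729)>0$. By convergence of Riemann sums, $a\Delta(a)\to J$ as $a\to0$. Hence $\Delta(a)>0$ for small $a$ whenever $J>0$.

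**The spectra $\rho_k=\exp(-ak^\gamma)$.** For $\gamma<1$, condition (SE) holds with

$$\nu(L)\sim\gamma^{-1}a^{-1/\gamma}L^{1/\gamma-1}.$$

Lemma 2.1 gives $I_N\sim c_0N^{1-\gamma}/(a\gamma)$, so (15) holds. Moreover,

$$\kappa=\infty\ \ (\gamma<\tfrac12),\qquad\kappa=2c_0/a^2\ \ (\gamma=\tfrac12),\qquad\kappa=0\ \ (\gamma>\tfrac12).$$

For $\gamma\ge1$, the sequence $d_N$ is bounded. Then $\kappa=0$ and $\tau\ge\limsup\xi_N^2/d_N=\infty$ almost surely. This gives the first row of the table, with $a_*=\sqrt{2c_0}$. The other rows follow from Theorems 5.3 and 5.4 and the values of $J$.

**The critical decay for R.** Let $\rho_k=\exp(-ak/\log k)$ for large $k$. Then (SE) holds and $I_N\sim(c_0/a)\log N$. By Theorem 5.1, R is almost surely convergent if and only if $a<c_0$.

## 8. Conclusion

Neither a source condition nor mild ill-posedness is needed for the two rules of [1] to converge. For R and monotone filters of finite variance, almost sure convergence is characterized by (15), and the moments are governed by $\kappa$. For GSURE the filter matters. A second Tikhonov iteration makes $J$ positive, and this extends mean square convergence from $\gamma\le1/2$ to all $\gamma<1$ and to some exponentially ill-posed problems.

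The boundary cases $p=\kappa$ and $\Delta(a)=0$ are not decided here. For GSURE we have treated the spectra listed in Theorems 5.3 and 5.4, and a characterization for arbitrary spectra remains open. The constants in (18) and (19) are not optimized, and discretizations that do not follow the singular vectors are not covered.
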